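# A short proof of the hardness of cost effective active search

Claude

*Autonomous unpublished manuscript*

## Abstract

In *cost effective active search*, we buy labels from a pool of $n$ points until a required number of positives has been found. Jiang, Moseley, and Garnett [2019] proved that an algorithm with computational complexity $o(n^{n^{0.16}})$ has approximation ratio $\Omega(n^{0.16})$ against the Bayesian optimal policy. We give a simpler, self-contained proof in the same inference model. Their layered construction is replaced by one random polynomial, and the analysis uses only interpolation, union bounds, and Markov's inequality. The same argument improves the ratio to $\Omega(n^{0.2})$, with explicit constants, and covers randomized algorithms.

## 1 Introduction

Active search is the problem of locating rare positive points in a pool whose labels are expensive to obtain. In the cost effective version (CEAS), we are given a pool $\mathcal X$ of $n$ points with hidden binary labels and a target $T$. We query points one at a time until $T$ positives are found, and pay for each query.

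Jiang et al. [2019] showed that the Bayesian optimal policy for CEAS is hard to approximate. Their instances contain three kinds of points: clumps sharing a common label, independent decoys, and a secret set. The labels of the secret set pass through a layer of OR gates and a layer of XOR gates to give the binary address of the one positive clump.

In this paper, we show that the clumps, the address, and both layers of gates can be dropped. We let the secret labels spell out the values of a random low-degree polynomial. A few of these values look like noise, so the secret is hard to detect. A few also determine all the others, so the secret set itself supplies cheap positives to a policy that knows where it is.

## 2 Related work

Jiang et al. [2017] proved hardness for budgeted active search by hiding a secret set that encodes the location of many positives. Jiang et al. [2019], the closest work to ours, adapted that construction to CEAS, and Nguyen and Garnett [2023] adapted it to concave utilities. From this line of work we keep the idea of a secret set that an inference call cannot detect without a large overlap, and the union bound over calls. Golovin and Krause [2011] proved hardness for a more general covering problem, assuming $\mathrm{PH}\ne\Sigma_2^P$.

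Our other ingredients are also known. The limited independence of the values of a random polynomial appears in Joffe [1974] and underlies the secret sharing scheme of Shamir [1979]. Hiding each value among random decoys is the setup of *noisy polynomial interpolation* [Naor and Pinkas, 1999], although we make no assumption about the hardness of that problem. Comparing a planted instance with a structureless one is a standard method for oracle lower bounds; see, e.g., Svitkina and Fleischer [2011]. Our contribution is to combine these tools into a simpler hard instance for CEAS.

## 3 Bayesian optimal policy

An instance consists of $\mathcal X$, $T$, and a prior $P$ on labelings with at least $T$ positives. For a set $\mathcal D$ of labeled points, write $P(\mathcal D)$ for the probability that the true labels agree with $\mathcal D$. A *query* reveals the label of a new point at unit cost. The Bayesian optimal policy minimizes, under $P$, the expected cost of finding $T$ positives. We denote this minimum by $\mathrm{OPT}$.

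We use the inference model of Jiang et al. [2019]. An algorithm knows $\mathcal X$ and $T$, and accesses the prior through *inference calls*. A call $(x,\mathcal D)$ returns the exact value of $\Pr(y=1\mid x,\mathcal D)$, or "undefined" if $P(\mathcal D)=0$. The labels in $\mathcal D$ may be hypothetical. A call has no labeling cost but takes at least one unit of time.

The model limits the size of $\mathcal D$. We say an algorithm has *lookahead* $h$ if every call made after $t$ queries has $|\mathcal D|\le t+h$. The supplement of Jiang et al. [2019] sets the lookahead to $5n^{0.16}$, and its lower bound permits all calls with $|\mathcal D|\le n^{0.48}$. Lookahead $n^{0.48}$ covers both conventions. Our theorem permits a larger lookahead, of order $n^{0.6}$.

### 3.1 Hardness of cost effective active search

**Theorem 1.** *Let $n\ge 2^{11}$, and let $q$ be the largest power of two with $2q^5\le n$. Let $\mathcal A$ be a possibly randomized algorithm that, on pools of $n$ points, has lookahead $q^3/16$ and makes fewer than $2^q/4$ inference calls. Then on some instance with $n$ points,*

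$$
\frac{\mathbb E[\mathrm{cost}_{\mathcal A}]}{\mathrm{OPT}}\ \ge\ \frac{q}{96}\ =\ \Omega(n^{0.2}). \tag{1}
$$

This contains Theorem 1 of Jiang et al. [2019]. Indeed, $q=\Theta(n^{0.2})$, so

$$
n^{0.48}=o(q^3)\qquad\text{and}\qquad n^{n^{0.16}}=2^{\,n^{0.16}\log_2 n}=o(2^q).
$$

Every algorithm of complexity $o(n^{n^{0.16}})$ in their model therefore satisfies our hypotheses for all large $n$. Its approximation ratio is $\Omega(n^{0.2})$, and in particular $\Omega(n^{0.16})$.

In the proof, the pool is made of rows of $q$ points with one positive in each. If the rows are independent, finding $q^2$ positives takes on the order of $q^3$ queries. We plant a polynomial in some secret rows, which lets the optimal policy finish in $3q^2$ queries. An algorithm with limited time is unlikely to make any call whose answer is affected by the planting, so it usually behaves exactly as it would on independent rows.

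This saves work in two places. First, the earlier construction must turn rare positives into fair bits, by tuning the prior to $1-2^{-1/c}$ and taking ORs of $c$ labels, and then assemble the bits into an address. Here the position of a positive in its row is already a uniform digit. Second, the earlier analysis tracks how clump points and secret points affect each other's posteriors, using two observations from Jiang et al. [2017]. Here the only posterior we need is that of a single independent row. The appendix contains the complete proof.

## 4 Conclusion

A random polynomial hidden among independent values suffices to make CEAS hard to approximate. It gives a short proof of the theorem of Jiang et al. [2019] and raises the exponent from $0.16$ to $0.2$. We have not tried to optimize this exponent. Like the original proof, ours uses the model's limit on lookahead, and it would be interesting to know what holds without that limit.

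## Appendix: Proof of Theorem 1

*Proof.* We describe a class of instances, record two observations, and then bound the two costs. Note that $q\ge4$. Let $\mathbb F$ be the field with $q^2$ elements. Using any fixed bijection, write each element of $\mathbb F$ as a pair of digits from $\{1,\dots,q\}$. The target is $T=q^2$.

**Blocks.** The pool has $q^4$ *blocks*, indexed by $(a,b)\in\mathbb F^2$, each made of two *rows* of $q$ points. Every block holds a value in $\mathbb F$. Each of its rows has exactly one positive, and the two digits of the value give the positions of these two positives. The remaining $n-2q^5$ points are always negative.

**Priors.** Under the prior $P_0$, the block values are independent and uniform.

For a function $s\colon\mathbb F\to\mathbb F$, call the $q^2$ blocks $(a,s(a))$ *secret*. Under the prior $P_s$, we draw a uniformly random polynomial $f$ over $\mathbb F$ of degree less than $q$, and give block $(a,s(a))$ the value $f(a)$. All other values are uniform and independent of each other and of $f$.

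We say a set of points *exposes* $s$ if it meets at least $q$ secret blocks.

**Observation 1.** *If a set $U$ of points does not expose $s$, then its labels have the same joint distribution under $P_s$ and $P_0$.*

By interpolation, evaluation at any $q$ distinct elements is a bijection from polynomials of degree less than $q$ to $\mathbb F^q$. So the values of $f$ at any $q$ or fewer distinct elements are independent and uniform. Hence the blocks meeting $U$ have independent uniform values under both priors.

**Observation 2.** *A fixed set $U$ of at most $q^3/8$ points exposes a uniformly random $s$ with probability at most $2^{-q}$.*

Any $q$ given blocks are all secret with probability $q^{-2q}$ if their first coordinates are distinct, and with probability $0$ otherwise. The set $U$ meets at most $|U|$ blocks. By a union bound and $q!\ge(q/e)^q$, the probability of exposure is at most

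$$
\frac{|U|^q}{q!}\,q^{-2q}\ \le\ \left(\frac{e|U|}{q^3}\right)^{q}\ \le\ 2^{-q}.
$$

**Upper bound for the optimal policy.** For the prior $P_s$, consider the following policy. Query all points of $q$ secret blocks, at cost $2q^2$, and interpolate $f$. This locates all $2q^2$ positives in the secret blocks, so at most $T$ further queries reach the target. Thus for every $s$,

$$
\mathrm{OPT}\le 3q^2. \tag{2}
$$

**Lower bound for an algorithm with limited computation.** Let $L=q^3/16$. Run $\mathcal A$ on the prior $P_0$, and stop it as soon as it has reached the target or made $L$ queries.

Under $P_0$ the rows are independent, and the answer to an inference call depends only on its arguments. So, given the history, a positive not yet found is uniform over the unqueried points of its row. Each of the first $q/2$ queries in a row is therefore positive with conditional probability at most $2/q$. Together, such queries find at most $2L/q$ positives in expectation. At most $2L/q$ rows receive more than $q/2$ queries, and each holds only one positive. The expected number of positives found is thus at most $4L/q=T/4$, and Markov's inequality gives

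$$
\Pr\nolimits_{P_0}(\mathrm{cost}_{\mathcal A}>L)\ \ge\ \tfrac34. \tag{3}
$$

We now carry this bound over to $P_s$. Fix the random bits of $\mathcal A$. Each possible stopped run on $P_0$ ends with a set $\mathcal D$ of observations, and it occurs exactly when the true labels agree with $\mathcal D$. Its probability is $P_0(\mathcal D)$.

To each run we associate the set of points it queries and, for each of its inference calls, the set of points named in that call. These are at most $2^q/4$ sets. Each has at most $2L=q^3/8$ points, since a call follows at most $L-1$ queries and so names at most $(L-1)+L+1$ points. Call the run *blind to $s$* if none of these sets exposes $s$. By Observation 2 and a union bound, every run is blind to at least three quarters of all functions $s$.

Suppose a run is blind to $s$. By Observation 1, $P_s$ gives the same answer as $P_0$ to each of its calls, and $P_s(\mathcal D)=P_0(\mathcal D)$. So on the prior $P_s$, the algorithm repeats this run step by step whenever the labels agree with $\mathcal D$, and this happens with the same probability.

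Sum over the runs that have not reached the target, and average over uniform $s$ and the random bits. With (3), this gives

$$
\mathbb E_s\Big[\Pr\nolimits_{P_s}(\mathrm{cost}_{\mathcal A}>L)\Big]\ \ge\ \tfrac34\,\Pr\nolimits_{P_0}(\mathrm{cost}_{\mathcal A}>L)\ \ge\ \tfrac9{16}\ >\ \tfrac12 .
$$

Hence for some $s$, the expected cost of $\mathcal A$ under $P_s$ is at least $L/2=q^3/32$. Together with (2), this proves (1). $\square$

**Remark 1.** *The gap comes from limited computation: with enough calls, lookahead $2q=O(n^{0.2})$ suffices to find $s$ and achieve (2).* Choose $q+1$ distinct blocks. Condition on the $2q$ positives that spell the value $0$ in the first $q$ blocks, and ask about a point that would be positive if the last block also held $0$. If all $q+1$ blocks are secret, then $f=0$ and the answer is $1$. Otherwise their values are independent and the answer is $1/q$. Trying all choices identifies the secret blocks without any query.
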